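\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\est}{\widehat{\vartheta}_n}

\title{A short proof of the consistency of the histogram-based $L_2$ estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a parametric density to a histogram by least squares is a cheap substitute for maximum likelihood when the density is costly to evaluate. Giorgi and Wallin proved that this estimator is consistent for independent data from a correctly specified, well-separated model whose densities have derivatives bounded in $L_2$, when the bin width satisfies $h_n\to0$ and $nh_n\to\infty$. Their proof establishes uniform convergence of the criterion and relies on an argmax theorem and three results about histograms. Here, we prove the same theorem in three short steps, using only the Cauchy--Schwarz, triangle and Markov inequalities and the mean and variance of a binomial count. The proof gives a finite-sample bound and does not use compactness of the parameter space. As a separate complement, we show that when the criterion is integrated over the whole line, the condition $nh_n\to\infty$ can be dropped and the bins may be chosen from the data.
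\end{abstract}

\section{Introduction}

In many latent variable models, each evaluation of the marginal density requires a numerical integration, so that the likelihood of a large sample is expensive to compute. \citet{giorgi2025} met this problem in their continuous seroreactivity model for antibody concentrations. Their remedy is to bin the data and to match the heights of the histogram, by least squares, to the model density at the bin midpoints. Their Theorem~4.1 states that the resulting estimator is consistent.

The method belongs to the minimum distance tradition of \citet{wolfowitz1957}. Distances between a model density and a nonparametric density estimate were used by \citet{beran1977} and \citet{cao1995}, and \citet{brown1993} fitted a normal density to a histogram in $L_2$. \citet{hjort1994} and \citet{scott2001} studied the corresponding criterion without binning. Least squares projections of a pilot estimate onto a mixture class were analysed by \citet{battey2013}, who, like Giorgi and Wallin, establish uniform convergence of an empirical criterion.

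In this paper, we show that the theorem of Giorgi and Wallin needs the random criterion to be controlled only at the true parameter. The fitted model is at least as close to the histogram as the true model is, so the two are close to each other. This use of the triangle inequality is classical in minimum distance estimation \citep{wolfowitz1957,donoho1988}, and the bias--variance calculation that we pair with it is standard for histograms \citep{scott1979,freedman1981}. We claim neither device as new. Our contribution is to arrange them so that one elementary estimate, for the error made by rounding to bin midpoints, accounts for every approximation in the proof.

Section~\ref{sec:inference} defines the estimator, states the theorem, compares the proofs and gives the complement on data-dependent bins. Section~\ref{sec:discussion} discusses the scope of the results. The whole proof of the theorem is in Appendix~\ref{app:main}. Appendices~\ref{app:conventions} and~\ref{app:random} treat variants and are not needed for it.

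\section{Inference}
\label{sec:inference}

Let $\{f_\vartheta:\vartheta\in\Theta\}$ be a family of probability densities on $\R$, and let $Y_1,\ldots,Y_n$ be independent with density $f_0=f_{\vartheta_0}$, where $\vartheta_0\in\Theta$. Partition $\R$ into bins $B_j=(b_{j-1},b_j]$, $j\in\mathbb{Z}$, of common width $h=h_n$, with midpoints $m_j$ and counts $n_j$. The bins are non-random except in Section~\ref{sec:random}. The histogram and the discretised model density are the step functions
\[
\widehat f_n(y)=\frac{n_j}{nh},\qquad s_\vartheta(y)=f_\vartheta(m_j),\qquad y\in B_j .
\]
Write $\|g\|^2=\int_I g^2$, where the range of integration $I$ is a fixed interval, bounded or not. Giorgi and Wallin take $I$ to be the support of the model. Their empirical and population criteria are
\[
\M_n(\vartheta)=-\|\widehat f_n-s_\vartheta\|^2,\qquad \M(\vartheta)=-\|f_0-f_\vartheta\|^2 .
\]

\subsection{Consistency of the histogram-based $L_2$ estimator}

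We keep the hypotheses of \citet{giorgi2025}, with their labels.

\begin{assumption}\leavevmode
\begin{enumerate}[label=\textbf{A\arabic*.},leftmargin=3em,itemsep=0.5ex]
\item \textbf{Compactness.} $\Theta\subset\R^p$ is compact.
\item \textbf{Identification.} $\M$ is maximised only at $\vartheta_0$, and $\sup_{\Theta\setminus G}\M<\M(\vartheta_0)$ whenever $G$ is an open neighbourhood of $\vartheta_0$.
\item \textbf{Regularity.} The densities $f_\vartheta$, including $f_0$, form a bounded subset of $L_2$, and $f_\vartheta(y)$ is jointly measurable in $(y,\vartheta)$.
\item \textbf{Histogram regime.} $h_n\to0$ and $nh_n\to\infty$.
\item \textbf{Smoothness.} Each $f_\vartheta$ is absolutely continuous, and $L^2:=\sup_{\vartheta\in\Theta}\int_\R(f_\vartheta')^2$ is finite.
\end{enumerate}
\end{assumption}

Since $\M(\vartheta_0)=0$, condition A2 says that
\[
\delta_G:=\inf_{\vartheta\in\Theta\setminus G}\|f_\vartheta-f_0\|>0
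\]
for every open neighbourhood $G$ of $\vartheta_0$, with $\inf\emptyset=\infty$. The first assertion below is Theorem~4.1 of \citet{giorgi2025}.

\begin{theorem}
\label{thm:main}
Let $\est$ be a maximiser of $\M_n$ over $\Theta$. If A1--A5 hold, then $\est\xrightarrow{p}\vartheta_0$. More precisely, A2 and A5 alone imply that, for every $n$ and every open neighbourhood $G$ of $\vartheta_0$,
\begin{equation}
\label{eq:bound}
P(\est\notin G)\;\le\;\frac{2(nh_n)^{-1/2}+4Lh_n}{\delta_G}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. If $\est$ is not measurable, $P$ may be read as outer probability. Appendix~\ref{app:conventions} checks that consistency also holds under two other readings of the set-up: exact bin probabilities in place of midpoint values, and densities that are smooth on $I$ but jump at its endpoints.

\subsection{Comparison with alternative proofs}

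The proof of Giorgi and Wallin is the only earlier proof of this theorem that we know. Table~\ref{tab:compare} lists its components next to ours. Its central part, the uniform convergence of $\M_n$ to $\M$, has no counterpart here, and each result that it imports is replaced by a line or two of calculation.

\begin{table}[ht!]
\centering
\small
\caption{Components of the two proofs. FD is \citet{freedman1981} and VW is \citet{vdvw1996}, with results numbered as in \citet{giorgi2025}.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Task & Giorgi and Wallin & Appendix~\ref{app:main}\\
\midrule
Discretisation error & FD, Proposition (2.7) & Cauchy--Schwarz on a bin\\
Sampling error & FD, Proposition (1.10) and (2.5) & Binomial mean and variance\\
Uniform convergence of $\M_n$ & Two differences of squared norms & Not needed\\
Stochastic boundedness of norms & From A3 & Not needed\\
Passage to $\est$ & VW, Corollary 3.2.3 & Triangle and Markov inequalities\\
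\bottomrule
\end{tabular}
\end{table}

One could also follow the classical minimum distance route. It would combine the triangle inequality with two separate inputs, namely the $L_2$ consistency of the histogram and a uniform bound on $\|f_\vartheta-s_\vartheta\|$. Our proof is a shortened form of that route. We compare the histogram with $s_{\vartheta_0}$ instead of $f_0$, so that its bias is controlled by the second input, and no theorem on the convergence of histograms is required.

\subsection{Data-dependent bins}
\label{sec:random}

In their computations, Giorgi and Wallin choose the bin width from the sample range by Sturges' rule. The counts are then no longer binomial, and neither their proof nor that of Theorem~\ref{thm:main} applies. A slightly longer argument covers arbitrary data-dependent grids. Let $F_n$ and $F$ be the empirical and true distribution functions, and put $D_n=\sup_y|F_n(y)-F(y)|$.

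\begin{proposition}
\label{prop:random}
Let $I=\R$ and assume A3 and A5. Allow the origin and the width $h_n$ of the bins to depend on the data. Then every maximiser $\est$ of $\M_n$ satisfies
\begin{equation}
\label{eq:pathwise}
\|f_{\est}-f_0\|\;\le\;2Lh_n+3(LD_n)^{1/3}.
\end{equation}
If A2 also holds and $h_n\to0$ in probability, or almost surely, then $\est\to\vartheta_0$ in the same sense.
\end{proposition}

The proof is in Appendix~\ref{app:random}. In the seroreactivity model, the observations are conditionally Gaussian with bounded mean and variance, so the sample range is $O_p(\sqrt{\log n})$. Sturges' width, which is the range divided by $1+\log_2 n$, therefore tends to zero in probability.

\section{Discussion}
\label{sec:discussion}

We have proved the consistency theorem of Giorgi and Wallin from first principles, without using A1 or A3. The only property of the estimator that enters is $\M_n(\est)\ge\M_n(\vartheta_0)$. The bound \eqref{eq:bound} is of order $n^{-1/3}$ when $h_n$ is of order $n^{-1/3}$, and we do not claim that this is sharp.

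The identification condition A2 remains a hypothesis, as it is in the original theorem, and we have not revisited its verification for the seroreactivity model. Also as in that theorem, the criterion is integrated over a fixed range $I$. A criterion restricted to the bins that span the observed data is not treated here.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
\emph{Step 1: rounding to midpoints.} For $y\in B_j$, A5 and the Cauchy--Schwarz inequality give
\[
\{f_\vartheta(y)-f_\vartheta(m_j)\}^2=\Bigl(\int_{m_j}^y f_\vartheta'\Bigr)^2\le h\int_{B_j}(f_\vartheta')^2 .
\]
Integrating over $y\in B_j$ and summing over $j$, we obtain, for every $\vartheta$,
\begin{equation}
\label{eq:round}
\|f_\vartheta-s_\vartheta\|^2\le\int_\R(f_\vartheta-s_\vartheta)^2\le L^2h^2 .
\end{equation}

\emph{Step 2: the criterion at the true parameter.} Let $R=\|\widehat f_n-s_{\vartheta_0}\|$. The count $n_j$ is binomial with parameters $n$ and $p_j=\int_{B_j}f_0$. Splitting each mean square into variance and squared bias,
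\[
\E R^2\le\sum_j h\,\E\Bigl\{\frac{n_j}{nh}-f_0(m_j)\Bigr\}^2
=\sum_j\frac{p_j(1-p_j)}{nh}+\sum_j\frac1h\Bigl\{\int_{B_j}(f_0-s_{\vartheta_0})\Bigr\}^2
\le\frac1{nh}+L^2h^2 ,
\]
where the last inequality uses $\sum_jp_j=1$, Cauchy--Schwarz on each bin, and \eqref{eq:round}. Hence $\E R\le(nh)^{-1/2}+Lh$.

\emph{Step 3: the triangle inequality.} Since $\est$ maximises $\M_n$, we have $\|s_{\est}-\widehat f_n\|\le R$. Together with \eqref{eq:round}, this gives
\[
\|f_{\est}-f_0\|\le\|f_{\est}-s_{\est}\|+\|s_{\est}-\widehat f_n\|+\|\widehat f_n-s_{\vartheta_0}\|+\|s_{\vartheta_0}-f_0\|\le 2R+2Lh .
\]
Thus $\est\notin G$ forces $2R+2Lh\ge\delta_G$, and $\delta_G>0$ by A2. Markov's inequality and Step~2 now give \eqref{eq:bound}, whose right-hand side tends to zero under A4.
\end{proof}

\section{Verification under other conventions for the criterion}
\label{app:conventions}

\paragraph{Exact bin probabilities.} Suppose that $s_\vartheta$ is defined on $B_j$ as the average $h^{-1}\int_{B_j}f_\vartheta$. By continuity, this average is the value of $f_\vartheta$ at some point of the bin, and Step~1 holds with that point in place of $m_j$. The bias term in Step~2 is then zero, and Step~3 is unchanged.

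\paragraph{Jumps at the ends of the support.} Suppose that the densities vanish outside $I$ and that A5 holds only on $I$. Fix $\ell>0$ smaller than the length of $I$. Each $y\in I$ lies in a subinterval of $I$ of length $\ell$, which contains a point where $f_\vartheta\le1/\ell$. By Cauchy--Schwarz, $f_\vartheta(y)\le K:=1/\ell+L\sqrt\ell$.

Step~1 applies to the bins contained in $I$, and $f_\vartheta=s_\vartheta=0$ on the bins disjoint from $I$. At most two bins remain, and on these $|f_\vartheta-s_\vartheta|\le K$. So \eqref{eq:round} holds with $L^2h^2+2K^2h$ on the right. Steps~2 and~3 use A5 only through \eqref{eq:round}. Therefore \eqref{eq:bound} holds with $Lh$ replaced by $(L^2h^2+2K^2h)^{1/2}$, and consistency follows as before.

\section{Proof of Proposition \ref{prop:random}}
\label{app:random}

The expansion below is the one behind the unbinned criterion of \citet{hjort1994} and \citet{scott2001}. The summation by parts is the usual proof of Koksma's inequality \citep{kuipers1974}.

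\begin{proof}
Fix the sample and the bins. The bound \eqref{eq:round} holds for every grid, and with A3 it shows that $s_\vartheta\in L_2$. Put $H=F_n-F$ and $\Delta(g)=\int g\,dH$. Since $s_\vartheta$ is constant on each bin, $\int\widehat f_ns_\vartheta=\int s_\vartheta\,dF_n$, so that
\[
\|\widehat f_n-s_\vartheta\|^2=\|f_0-s_\vartheta\|^2-2\Delta(s_\vartheta)+\|\widehat f_n\|^2-\|f_0\|^2 .
\]
The last two terms do not depend on $\vartheta$. Comparing $\est$ with $\vartheta_0$ and using \eqref{eq:round},
\begin{equation}
\label{eq:basic}
\|f_0-s_{\est}\|^2\le L^2h^2+4\sup_{\vartheta\in\Theta}|\Delta(s_\vartheta)| .
\end{equation}

Fix $\vartheta$ and $\varepsilon>0$, and let $u=\max(f_\vartheta-\varepsilon,0)$. This function is absolutely continuous, with $u'=f_\vartheta'\mathbf{1}\{f_\vartheta>\varepsilon\}$ almost everywhere. The set $\{f_\vartheta>\varepsilon\}$ has measure at most $1/\varepsilon$, so $\int|u'|\le L/\sqrt\varepsilon$ by Cauchy--Schwarz. In particular, $u$ is bounded.

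Let $v$ be the step function equal to $u(m_j)$ on $B_j$. Then $0\le s_\vartheta-v\le\varepsilon$, which gives $|\Delta(s_\vartheta-v)|\le\varepsilon$. Since $H$ vanishes at $\pm\infty$, summation by parts gives
\[
|\Delta(v)|=\Bigl|\sum_jH(b_j)\{u(m_{j+1})-u(m_j)\}\Bigr|\le D_n\int|u'|\le\frac{LD_n}{\sqrt\varepsilon}.
\]
Take $\varepsilon=(LD_n)^{2/3}$, which is positive because $f_0$ is not constant and $F$ is continuous. Then $|\Delta(s_\vartheta)|\le2(LD_n)^{2/3}$ for every $\vartheta$, and \eqref{eq:basic} yields $\|f_0-s_{\est}\|\le Lh+3(LD_n)^{1/3}$. Adding $\|s_{\est}-f_{\est}\|\le Lh$ proves \eqref{eq:pathwise}.

Finally, $D_n\to0$ almost surely by the Glivenko--Cantelli theorem. Under A2, $\est\in G$ as soon as the right-hand side of \eqref{eq:pathwise} is smaller than $\delta_G$, which proves the last assertion.
\end{proof}

\end{document}
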